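# A constant-factor alignment of noisy point clouds in almost linear time in any fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy point cloud is recognized up to isometry by moving it close to a given template in the Hausdorff distance. Past algorithms with a constant approximation factor need a time whose exponent grows with the dimension $d$, and are at least cubic in $\mathbb R^3$. Stable invariants such as the mergegram are faster to compute, but they bound the distance only from below.

We prove that a constant factor is achievable in almost linear time. For any fixed $d$ and $\varepsilon>0$, a randomized algorithm aligns clouds of $n$ points in $\mathbb R^d$ within a constant multiple of a noise bound $\delta$ in time $O(n\Delta^\varepsilon)$, where $\Delta$ is essentially the ratio of the diameter to $\delta$. The time is $O(n^{1+\varepsilon})$ for coordinates of $O(\log n)$ bits. The clouds can have different sizes, and no general position, separation or expansion bound is assumed. The key new tool intersects an unbounded number of cosets of approximate subgroups with only a constant loss of tolerance.

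## 1. The isometry recognition problem and overview of results

Two scans of one rigid object usually differ in position, in the number of points, and by measurement errors. For finite clouds $A,B\subset\mathbb R^d$, the *Hausdorff distance* $\mathrm{HD}(A,B)$ is the least $r$ such that each cloud lies in the closed $r$-neighborhood of the other. Let $G$ be the group of isometries of $\mathbb R^d$. The *Euclidean Hausdorff distance* is
$$\mathrm{EH}(A,B)=\min_{g\in G}\mathrm{HD}(gA,B).$$

**Problem 1.1** (alignment under noise). Given clouds $A,B$ with $\mathrm{EH}(A,B)\le\delta$, find in almost linear time an isometry $g$ with $\mathrm{HD}(gA,B)\le C\delta$, where $C$ is independent of the clouds.

**Stable invariants.** Elkin [7, Chapter 5] and Elkin and Kurlin [8] asked for near-linear time recognition of noisy clouds of different sizes. Since alignment was too slow, they compared mergegrams, which are Hausdorff-stable summaries of single-linkage dendrograms. Equal mergegrams do not certify similarity. For example, $k^2$ consecutive integer points on a line and the $k\times k$ unit grid have the same mergegram. Problem 1.1 asks for the missing guarantee.

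**Approximate alignment.** Goodrich, Mitchell and Orletsky [10] obtained constant factors by enumerating the images of a few extreme points. Aichholzer, Alt and Rote [1] removed translations by matching Steiner points, which still leaves all rotations. Cardoze and Schulman [6] achieved a near-linear time for translations and about $n^d$ for rigid motions, even for the directed distance. Oles, Cecil and Vixie [15] recently analyzed a multiscale grid search with an additive error.

**Exact congruence.** Without noise, congruence can be tested in time $O(n^{\lceil d/3\rceil}\log n)$ [5], and in time $O(n\log n)$ for $d\le4$ [12]. These methods depend on exact equalities of distances.

| Reference | Dimension | Guarantee | Time |
|---|---|---|---|
| [10] | 2 | factor $4$ | $O(n^3\log n)$ |
| [10] | 3 | factor $8+\varepsilon$ | $O(n^4\log n)$ |
| [6] | any fixed | approximate match | about $n^d\log n$, omitting secondary parameters |
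| [15] | 2, 3 | additive error $\delta$ | expected $O(\Delta^{d(d+1)/2}\,n\log n)$ |
| Theorem 1.2 | any fixed | factor $C(d,\varepsilon)$ | $O(n\Delta^\varepsilon)$ |

**Theorem 1.2** (constant-factor alignment). *For any $d\ge1$ and $\varepsilon>0$ there are a constant $C$ and a randomized algorithm with the following properties. The input is a number $\delta>0$ and non-empty clouds $A,B\subset\mathbb R^d$ with $n$ points in total. Set $\Delta=2+\max\{\operatorname{diam}A,\operatorname{diam}B\}/\delta$. In time $O(n\Delta^\varepsilon)$ the algorithm returns either "no" or an isometry $g$ with $\mathrm{HD}(gA,B)\le C\delta$. If $\mathrm{EH}(A,B)\le\delta$, it returns an isometry with probability at least $0.99$.*

**Corollary 1.3** (integer clouds). *For clouds $A,B\subset\{0,\dots,U\}^d$, a number between $\mathrm{EH}(A,B)$ and $C'(d,\varepsilon)\,\mathrm{EH}(A,B)$ can be computed in time $O(nU^\varepsilon)$ with probability at least $0.99$.*

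To our knowledge, no constant factor was known with a time exponent independent of $d$, or in almost linear time for $d=3$.

The isometries matching one small window of $A$ to a given part of $B$ form a coset of an approximate subgroup. A global match lies in the intersection of such cosets over many windows. The standard algorithms for exact subgroups multiply group elements, and every multiplication adds up their errors. The tolerance would therefore grow with the number of windows. The following results avoid this growth.

- Lemma 3.1 describes an intersection of approximate cosets by a linear identity of small Fourier norm.
- Proposition 3.2 finds a point of the intersection using only the existence of this identity.
- Proposition 4.2 and Theorem 5.6 intersect many approximate cosets with a constant loss, first in $\mathbb Z^D$ and then in $G$.
- Lemma 6.5 shows that few subwindows control all approximate symmetries of a window.

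Several classical ideas are used along the way. Elimination with noisy pivots goes back to Blum, Kalai and Wasserman [4]. Sifting, subgroup towers and windows come from permutation group algorithms [2, 14, 16]. The modeling and covering arguments are in the style of Ruzsa, see [17]. Test sets are an analog of Vishkin's deterministic samples [18].

## 2. Basic definitions and conventions

We use the real RAM with the floor function and random numbers. Elementary functions, including exponentials and logarithms of matrices of a fixed size, cost one step.

**Constants.** Fix $d$ and an integer $L\ge3$. Let $K$ be a large integer and let $p$ be a prime with $K^2<p\le2K^2$. Eventually $K$ will be about $\Delta^{1/(L-1)}$.

A *constant* may depend on $d$, $L$ and the constants in the hypotheses of a statement. It never depends on $K$, on the number $t$ of constraints, or on the input. The notation $O(\cdot)$ hides constants, and all statements are claimed for $K$ larger than a constant. We write $\mathrm{poly}(K)$ for $O(K^c)$, where **the exponent $c$ depends only on $d$**. A *gauge* is an increasing function $\kappa:\mathbb N\to\mathbb N$ with $\kappa(s)\ge s$ whose values are constants.

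For a subset $T$ of an abelian group, $sT$ denotes the sum of $s$ copies of $T$. We call $T$ *symmetric* if $0\in T=-T$.

**Definition 2.1** (Wiener norm and random terms). Let $\Gamma=\mathbb F_p^D$ for a constant $D$, and let $N=|\Gamma|$. For functions $\Gamma\to\mathbb C$, set $\langle f,h\rangle=\mathbb E_x f(x)\overline{h(x)}$ and $\|f\|_2^2=\langle f,f\rangle$. For a character $\chi$, set $\hat f(\chi)=\langle f,\chi\rangle$. The *Wiener norm* $\|f\|_W=\sum_\chi|\hat f(\chi)|$ is submultiplicative and dominates $\|f\|_\infty$.

A function is *explicit* if it is given by a list of $\mathrm{poly}(K)$ Fourier terms. A *random term* of $f$ is $\|f\|_W\,(\hat f(\chi)/|\hat f(\chi)|)\,\chi$, where $\chi$ is chosen with probability $|\hat f(\chi)|/\|f\|_W$. A random term of the zero function is zero. ∎

A random term of $f$ has mean $f$. A product of independent random terms has the product of the functions as its mean. We need two standard facts. In both, the failure probability is smaller than any fixed power of $1/p$.

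**(F1)** Let a random function $c\chi$ have mean $f$ and satisfy $|c|\le b\le\sqrt p$. The average of $p^{26}$ independent copies is explicit and has Wiener norm at most $b$. By Hoeffding's inequality, it is uniformly within $p^{-12}$ of $f$.

**(F2)** Given an oracle for $f:\Gamma\to\{0,1\}$ and a threshold $1/\mathrm{poly}(K)$, we can compute a list containing all characters with $|\hat f(\chi)|$ above the threshold in $\mathrm{poly}(K)$ steps [9, 13]. Any coefficient can be estimated to accuracy $1/\mathrm{poly}(K)$. The algorithm extends frequency vectors one coordinate at a time. The sum of $|\hat f|^2$ over the extensions of a prefix $\alpha$ equals $\mathbb E\, f(x,z)f(y,z)e^{2\pi i\alpha\cdot(y-x)/p}$ and is estimated by sampling. Parseval's identity bounds the number of surviving prefixes.

## 3. Common zeros of functions with a small Wiener norm

This section proves the two analytic results behind the constant factor. Lemma 3.1 finds functions $q_i$ that vanish on given sets, have small Wiener norms, and nearly sum to $1$.

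**Lemma 3.1** (a small certificate). *Let $S_1,\dots,S_t\subseteq\Gamma$ be non-empty, let $k\ge1$, and set $H=\bigcap_i k(S_i-S_i)$. There are functions $q_i$ vanishing on $S_i$ such that*
$$\sum_i\|q_i\|_W\le12k\sqrt t\,N^{1/(4k)},\qquad \sum_{x\in\Gamma}\Big|1-\sum_iq_i(x)\Big|^2\le2N^{1/(2k)}|H|.$$

*Proof.* Set $\sigma^{-1}=12k\sqrt t\,N^{1/(4k)}$ and $\rho^2=2N^{1/(2k)-1}|H|$. Consider all functions $\sum_i q_i+\eta$ with $q_i|_{S_i}=0$, $\sum_i\|q_i\|_W\le\sigma^{-1}$ and $\|\eta\|_2\le\rho$. They form a compact convex balanced set. Assume that this set does not contain $1$.

Separation gives a function $z$ with $\langle1,z\rangle=1$ and $\|z\|_2\le1/\rho$ such that $|\langle q,z\rangle|\le\sigma\|q\|_W$ whenever $q$ vanishes on some $S_i$. By the Hahn–Banach theorem, there is $v_i$ with $\max|\hat v_i|\le\sigma$ such that $u_i=z-v_i$ is orthogonal to all functions vanishing on $S_i$. Hence $u_i$ is supported on $S_i$.

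Define $\psi,\psi_i$ by $\hat\psi=|\hat z|^{2k}$ and $\hat\psi_i=|\hat u_i|^{2k}$. The function $\psi_i$ is a convolution of $k$ copies of $u_i(x)$ and $k$ copies of $\overline{u_i(-x)}$, so it is supported on $k(S_i-S_i)$. Set $\mu(s)=\sum_\chi|\hat z(\chi)|^s\ge1$. The identity of Parseval and the inequalities of Hölder and Minkowski give
$$\|\psi-\psi_i\|_2\le2k\sigma\Big(\sum_\chi(|\hat z|+\sigma)^{4k-2}\Big)^{1/2}\le2k\sigma N^{\frac1{4k}}\Big(\mu(4k)^{\frac1{4k}}+\sigma N^{\frac1{4k}}\Big)^{2k-1}.$$
Since $\sigma N^{1/(4k)}\le1/(2k)$, the right-hand side is at most
$$6k\sigma N^{1/(4k)}\mu(4k)^{1/2}=\frac{\|\psi\|_2}{2\sqrt t}.$$

At every point outside $H$, some $\psi_i$ vanishes. So at most a quarter of $\|\psi\|_2^2$ comes from outside $H$. Since $\|\psi\|_\infty\le\mu(2k)$, we get
$$\tfrac34\,\mu(4k)\le\frac{|H|}N\,\mu(2k)^2.$$
Hölder's inequality gives $\mu(2k)\le\mu(2)^\alpha\mu(4k)^{1-\alpha}$ for $\alpha=k/(2k-1)>1/2$. Hence $\mu(2k)^2\le\mu(2)^{2\alpha}\mu(4k)$, and
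$$\|z\|_2^2=\mu(2)\ge\Big(\frac{3N}{4|H|}\Big)^{1-\frac1{2k}}\ge\frac3{2\rho^2}.$$
This contradicts $\|z\|_2\le1/\rho$. ∎

The functions $q_i$ may have far too many terms to compute. The algorithm below never sees them.

**Proposition 3.2** (elimination). *For every $D$ there is $\gamma\in(0,\frac12]$ such that the following holds for $\Lambda=p^\gamma$. Let $Z\subseteq\Gamma$ be non-empty. Let $e_1,\dots,e_t$ be explicit functions with $t\le\Lambda$, $\|e_i\|_W\le\Lambda$, and $|e_i|\le p^{-12}$ on $Z$. Assume that some functions $q_i,\eta_1,\eta_2$ satisfy*
$$1=\sum_ie_iq_i+\eta_1+\eta_2,\quad\sum_i\|q_i\|_W\le\Lambda,\quad\sum_x|\eta_1(x)|^2\le p|Z|,\quad\|\eta_2\|_W\le p^{-12}.\tag{1}$$
*Given only $e_1,\dots,e_t$, we can compute in time $\mathrm{poly}(K)$ a list that meets $Z$ with probability at least $3/4$.*

*Proof.* Call a bound *moderate* if it is at most a power of $\Lambda$ whose exponent depends only on $D$. Finitely many such bounds occur below. Choose $\gamma$ so that all of them are at most $\sqrt p$.

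We construct quotients $\Gamma_0=\Gamma$ and $\Gamma_l=\Gamma_{l-1}/\mathbb F_pu_l$, together with explicit *pivots* $P_l$ on $\Gamma_{l-1}$. Functions on quotients are also viewed as functions on $\Gamma$. After $j$ stages there will be moderate numbers $b_l\ge1$ and a set $Z_j\subseteq Z$ with $|Z_j|\ge2^{-j}|Z|$ such that, for all $l\le j$,
$$\sum_{\chi:\ \chi(u_l)=\zeta}|\hat P_l(\chi)|\le\frac{b_l}p\quad\text{for every }p\text{-th root of unity }\zeta,\tag{2}$$
$$|P_l(z)-1|\le b_lp^{-2}\quad\text{and}\quad\sum_{s\ne0}|P_l(z+su_l)|\le p^{-2}\quad\text{for }z\in Z_j.\tag{3}$$
Start with $Z_0=Z$. Steps 1–4 perform stage $j+1$ under the assumption $|\Gamma_j|\ge p^{25}|Z|$.

**Step 1: pushing functions to the quotient.** For $y\in\Gamma_l$, set $(\Pi_lf)(y)=\sum_{x\in y}P_l(x)f(x)$. Let
$$\Pi=\Pi_j\cdots\Pi_1,\qquad V=P_1\cdots P_j,\qquad M=b_1\cdots b_j.$$
Then $\Pi f$ is the sum of $Vf$ over the fibers of $\Gamma\to\Gamma_j$.

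For a character $\chi$, the function $\Pi_l\chi$ is the sum of $p\hat P_l(\psi)\psi\chi$ over all characters $\psi$ with $(\psi\chi)(u_l)=1$. By (2), its Wiener norm is at most $b_l$. Parseval's identity on a line and (2) also give $\sum_{x\in y}|P_l(x)|^2\le b_l^2$. Therefore
$$\|\Pi f\|_W\le M\|f\|_W,\quad\sum_{\Gamma_j}|\Pi f|^2\le M^2\sum_\Gamma|f|^2,\quad\|V\|_W\le M,\quad\max|\hat V|\le Mp^{-j}.\tag{4}$$
The last bound holds because $p^j\hat V(\chi)$ is the mean of $\Pi\bar\chi$. By (3), for $z\in Z_j$ the difference $|(\Pi f)(z)-f(z)|$ is at most a moderate multiple of $p^{-2}\|f\|_W$.

To sample $\Pi f$, start from a random term with mean $f$. For $l=1,\dots,j$, replace the current term by a random term of its image under $\Pi_l$. The result has mean $\Pi f$, and its coefficient has grown by a factor of at most $M$. So (F1) gives explicit approximations to $\Pi V$ and to moderate multiples of $\Pi(e_i\chi)$.

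**Step 2: an almost orthogonal response.** Set $b=M^2(1+6\Lambda^2)$. Given an explicit $r$ on $\Gamma_j$ with $\|r\|_W\le b$, we will find an explicit $y$ such that
$$\|y\|_W\le b,\qquad|\langle y,r\rangle|\le4p^{-10},\qquad|y-1|\le b'p^{-2}\text{ on }Z_j,\tag{5}$$
where $b'$ is moderate. It suffices to find $i$, $\chi$ and $|c|\le6\Lambda M$ such that
$$|\langle\Pi(V-ce_i\chi),r\rangle|\le3p^{-10}.\tag{6}$$
Indeed, on $Z_j$ the function $V-ce_i\chi$ differs from $1$ by a moderate multiple of $p^{-2}$. By Step 1, an explicit approximation to its image under $\Pi$ satisfies (5).

All inner products below are estimated to accuracy $p^{-11}$. Let $\beta=|\langle\Pi V,r\rangle|$. If its estimate is at most $2p^{-10}$, take $c=0$. Otherwise $\beta\ge p^{-10}$.

Multiply (1) by $V$ and apply $\Pi$. By (4) and $|\Gamma_j|\ge p^{25}|Z|$, we have $\|\Pi(V\eta_1+V\eta_2)\|_2\le2M^2p^{-12}$. This term contributes at most $\beta/2$ to the inner product with $r$. Expanding the $q_i$ into characters gives $i$ and $\chi_0$ with $|\langle\Pi(Ve_i\chi_0),r\rangle|\ge\beta/(2\Lambda)$. In terms of $\Phi_i(\chi)=\langle\Pi(e_i\chi),r\rangle$, this says
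$$\Big|\sum_\psi\hat V(\psi)\,\Phi_i(\chi_0\psi)\Big|\ge\frac\beta{2\Lambda}.$$

Call $\chi$ *good* if $|\Phi_i(\chi)|\ge\beta/(4\Lambda M)$. The other characters contribute at most $\beta/(4\Lambda)$. The bound on $\max|\hat V|$ now gives
$$\sum_{\chi\text{ good}}p^{-j}|\Phi_i(\chi)|\ge\frac\beta{4\Lambda M}.$$
The number $p^{-j}\Phi_i(\chi)$ is exactly the Fourier coefficient of $Ve_i\bar r$ at $\bar\chi$.

Multiply independent random terms of $P_1,\dots,P_j,e_i,\bar r$. The product has mean $Ve_i\bar r$ and a coefficient of modulus at most $M\Lambda b$. So its character is conjugate to a good one with probability at least
$$\frac\beta{4\Lambda^2M^2b}\ge p^{-11}.$$
Draw $p^{12}$ such samples for every $i$, and keep the pair $(i,\chi)$ with the largest estimate of $|\Phi_i(\chi)|$. Let $c$ be the ratio of the estimates of $\langle\Pi V,r\rangle$ and $\Phi_i(\chi)$. Then $|c|\le6\Lambda M$, and the left-hand side of (6) is at most $(1+|c|)p^{-11}$.

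**Step 3: a new pivot.** We use Blackwell's averaging argument [3]. Let $y_1$ be the response to $0$, and let $y_{s+1}$ be the response to the average of $y_1,\dots,y_s$. By (5), adding $y_{s+1}$ increases $\|y_1+\dots+y_s\|_2^2$ by at most $b^2+8sp^{-10}$. The average $P=P_{j+1}$ of $p^{10}$ responses therefore satisfies
$$\|P\|_W\le b,\qquad\|P\|_2\le p^{-4},\qquad|P-1|\le b'p^{-2}\text{ on }Z_j.$$

**Step 4: a new direction.** Choose $u=u_{j+1}\in\Gamma_j$ uniformly. For every $z$, the mean of $\sum_{s\ne0}|P(z+su)|$ is at most $p^{-3}$. By Markov's inequality applied twice, with probability at least $1-2/p$ this sum is at most $p^{-2}$ for half of the points of $Z_j$. These points form $Z_{j+1}$.

For a non-trivial $\chi$, the value $\chi(u)$ is a uniform root of unity. Such values are independent for two characters generating different subgroups. Hence the sum in (2), without the trivial character, has mean at most $b/p$ and variance at most $p\|P\|_2^2\le p^{-7}$. The trivial character contributes at most $p^{-4}$. By Chebyshev's inequality, all $p$ sums are at most $(b+2)/p$ with probability at least $1-p^{-4}$. Also $u\ne0$ with probability at least $1-p^{-25}$. We take $b_{j+1}=\max\{b+2,b'\}$.

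**Step 5: the output.** For every $j=0,\dots,D$, sample $p^{26}$ uniform points of $\Gamma_j$. Lift each one to $\Gamma$ by choosing, for $l=j,\dots,1$, a point of the current fiber that maximizes $|P_l|$. Output all lifted points.

By (3), lifting recovers every $z\in Z_j$ from its image, so these images are distinct. At the first $j$ with $|\Gamma_j|<p^{25}|Z|$, they occupy at least a fraction $2^{-D}p^{-25}$ of $\Gamma_j$. Hence the list meets $Z$ with probability $1-o(1)$. Later stages are irrelevant, and we stop if one of them cannot be executed. There are at most $D$ stages, each taking $\mathrm{poly}(K)$ time. ∎

## 4. Intersections of approximate cosets in a lattice

This section applies Proposition 3.2 to subsets of $\mathbb Z^D$. Lemma 4.1 is a version of Schreier's lemma with Sims' filter that controls word lengths.

**Lemma 4.1** (inversion). *For constants $k,D'$ there is a constant $c$ with the following property. Let $T\subset\mathbb Z^D$ be symmetric of size $\mathrm{poly}(K)$, and let $\pi:\mathbb Z^D\to\mathbb F_p^{D'}$ be a homomorphism. Given $y$, a deterministic $\mathrm{poly}(K)$-time procedure either fails or returns $x\in cT$ with $\pi(x)=y$. It does not fail if $y\in\pi(kT)$.*

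*Proof.* We use induction on $D'$, the case $D'=0$ being trivial.

First we shorten $T$. Create a slot for every position and every non-zero value. Process each $x\in T$ while $\pi(x)\ne0$: look at the slot of the first non-zero coordinate of $\pi(x)$. If it is empty, store $x$ there and stop. Otherwise subtract the stored element and continue. The stored elements, their negatives and $0$ form a set $T'\subseteq2^{D'}T$ of size $O(p)$ with $\pi(T)\subseteq\pi(D'T')$.

Let $k'=kD'$ and let $\pi_1$ be the first coordinate of $\pi$. By breadth-first search, for each $v\in\pi_1(k'T')$ choose $r(v)\in k'T'$ with $\pi_1(r(v))=v$, taking $r(0)=0$. Let $T''$ consist of all defined elements
$$\pm\big(r(v)+x-r(v+\pi_1(x))\big),\qquad x\in T'.$$
Then $|T''|=O(p^2)$, $T''\subseteq(2k'+1)T'$ and $\pi_1(T'')=0$. If $y\in\pi(kT)$, telescoping over partial sums gives $y-\pi(r(y_1))\in\pi(k'T'')$. Apply the induction hypothesis to $T''$ and the remaining coordinates. ∎

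**Proposition 4.2** (abelian intersection). *For every $D$ there is $\gamma>0$ such that, for every gauge $\kappa$ and constant $s_0$, some constant $s_1$ has the following property.*

*Let $T\subset\mathbb Z^D\cap[-K,K]^D$ be symmetric of size $\mathrm{poly}(K)$. For $1\le i\le t\le K^\gamma$, let sets $Z_i(s)\subseteq sT$ increase with $s$, and set $Z(s)=\bigcap_iZ_i(s)$. Assume that $Z(s_0)\ne\emptyset$ and that, for $s_0\le s\le s_1$:*

*(a) $Z_i(s)-Z_i(s)+Z_i(s)\subseteq Z_i(\kappa(s))$;*

*(b) $|Z_i(\kappa(s))|\ge|sT|/\mathrm{poly}(K)$;*

*(c) a deterministic $\mathrm{poly}(K)$-time test on $sT$ accepts all elements of $Z_i(s)$ and only elements of $Z_i(\kappa(s))$.*

*Then an element of $Z(s_1)$ can be found in time $\mathrm{poly}(K)$ with probability at least $1-2^{-K}$. Under (c) alone, anything returned belongs to $Z(s_1)$.*

*Proof.* Let $\gamma$ be the least exponent of Proposition 3.2 over the dimensions $1,\dots,D+1$. Set $k=\lceil(D+1)/\gamma\rceil$. Let a gauge $c(s)$ bound the constants of Lemma 4.1 for word length $s$ in these dimensions.

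**Choosing a tolerance.** For $\theta\ge s_0$, define
$$\theta_0=\kappa(\theta),\qquad\theta_j'=\kappa(c(\theta_j)),\qquad\theta_{j+1}=\kappa(\theta_j'),\qquad\theta^*=\theta_{k+1}.$$
Let $\Theta=\Theta(\theta)$ be the maximum of $4k\theta^*$ and the $k$-th iterate of $\kappa$ at $\theta^*$. For constant $s\ge s_0$, the product $|sT|\,|Z(s)|$ lies between $1$ and $p^{2D}$. So one of the first $4D+1$ terms $\theta$ of the sequence $s_0,\Theta(s_0),\Theta(\Theta(s_0)),\dots$ satisfies
$$|\Theta T|\le\sqrt p\,|\theta T|,\qquad|Z(\Theta)|\le\sqrt p\,|Z(\theta)|.\tag{7}$$
Define $D'\le D+1$ by $p^{D'-2}<|\Theta T|\le p^{D'-1}$. The algorithm tries all candidates for $(\theta,D')$ with a time limit. We analyze the correct pair.

**A dense model.** Take a uniformly random homomorphism $\pi:\mathbb Z^D\to\Gamma=\mathbb F_p^{D'}$. Here $N^{1/k}\le p^\gamma$. Non-zero elements of $\Theta T$ remain non-zero modulo $p$. With probability at least $1-1/p$, none of them lies in $\ker\pi$. Then $\pi$ is injective on $2k\theta^*T$.

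For $0\le j\le k$, let $X_{ij}$ consist of all $y\in\Gamma$ for which Lemma 4.1 with word length $\theta_j$ returns an element accepted by the $i$-th test (c) with $s=c(\theta_j)$. These sets have $\mathrm{poly}(K)$-time membership oracles. Injectivity and (a) give
$$\pi(Z_i(\theta_j))\subseteq X_{ij}\subseteq\pi(Z_i(\theta_j')),\qquad X_{ij}-X_{ij}+X_{ij}\subseteq X_{i,j+1}.$$
By (b) and (7), all $X_{ij}$ have density at least $1/\mathrm{poly}(K)$ in $\Gamma$.

**Test functions.** For each $i$, some ratio $|X_{i,j+1}|/|X_{ij}|$ with $j<k$ is at most $N^{1/k}$. By estimating densities, we find consecutive sets $X\subseteq Y$ of this chain with $|Y|\le2p^\gamma|X|$. Set
$$f_i(y)=\mathbb E_{a,a'\in X}\,1_Y(y+a-a').$$
This function equals $1$ on $X$, hence on $Z:=\pi(Z(\theta))$. Its support $S_i$ lies in $\pi(Z_i(\theta^*))$.

Write $\nu(\chi)=|\mathbb E_{a\in X}\chi(a)|\le1$. Then $\hat f_i=\hat1_Y\nu^2$. The Cauchy–Schwarz inequality gives
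$$\sum_\chi|\hat1_Y(\chi)|\,\nu(\chi)\le\sqrt{|Y|/|X|}\le\sqrt{2p^\gamma}.$$
So $\|f_i\|_W\le\sqrt{2p^\gamma}$, and the terms with $\nu(\chi)\le p^{-14}$ have total Wiener norm at most $p^{-14}\sqrt{2p^\gamma}$. Applying (F2) to $1_X$ and $1_Y$, we obtain explicit functions $e_i$ with $\|e_i-(1-f_i)\|_W\le p^{-13}$. In particular, $\|e_i\|_W\le p^\gamma$ and $|e_i|\le p^{-12}$ on $Z$.

**The certificate.** Let $y\in H=\bigcap_ik(S_i-S_i)$. For each $i$, the point $y$ has a preimage in $k(Z_i(\theta^*)-Z_i(\theta^*))\subseteq2k\theta^*T$. By injectivity, these preimages are one and the same element $x$. For a fixed $z\in Z(s_0)$, applying (a) $k$ times gives $z+x\in Z(\Theta)$. Hence $|H|\le|Z(\Theta)|\le\sqrt p\,|Z|$.

Take the functions $q_i$ of Lemma 3.1, and set $\eta_1=1-\sum_iq_i$. Then
$$\sum_i\|q_i\|_W\le12kp^{3\gamma/4}\le p^\gamma,\qquad\sum_x|\eta_1(x)|^2\le2p^{\gamma/2}|H|\le p|Z|.$$
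Since $f_iq_i=0$, condition (1) holds with $\eta_2=\sum_i(1-f_i-e_i)q_i$.

Proposition 3.2 gives a list meeting $Z$. Invert its members by Lemma 4.1 with word length $\theta$. Return an element accepted by all $t$ tests with $s=c(\theta)$. Any returned element lies in $Z(\kappa(c(\theta)))$, and a member of $Z$ yields such an element by injectivity.

One run succeeds with probability at least $1/2$, and we repeat it $K$ times. Let $s_1$ exceed all tolerances used for all candidates $\theta$. ∎

## 5. Intersections of approximate cosets of isometries

This section reduces the non-commutative problem in $G$ to a constant number of commutative layers.

A *length* is a function $\ell:G\to[0,\infty)$ with $\ell(1)=0$, $\ell(g^{-1})=\ell(g)$ and $\ell(gh)\le\ell(g)+\ell(h)$. An example is the *norm*
$$|g|=\max_{x\in[-1,1]^d}|gx-x|.$$
The distance between $g$ and $h$ is $|g^{-1}h|$. If isometries are written as $(d+1)\times(d+1)$ matrices, this distance is comparable with the matrix norm of $g-h$. For $|g|,|u|\le1$ and $[g,u]=g^{-1}u^{-1}gu$, matrix multiplication gives
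$$|g^{-1}ug|=O(|u|),\qquad|[g,u]|=O(|g||u|).\tag{8}$$
The exponential map of the Lie algebra $\mathfrak g$ is bi-Lipschitz near $0$. Let $d^*=\dim G=d(d+1)/2$. For $r'\le r=O(1)$, a ball of radius $r$ has an easily listed $r'$-net of size $O((r/r')^{d^*})$. The same bound holds for its $r'$-separated subsets.

**Definition 5.1** (admissible lengths and relaxations). A length $\ell$ is *admissible* if $\frac K3|g|\le\ell(g)\le K^L|g|$ for all $g$. For $1\le j\le L$, its *relaxation* is
$$\ell^{(j)}(g)=\inf\{\ell(h)+K^j|u|:\ g=hu\}.$$
An element is *$\ell^{(j)}$-short* if its value of $\ell^{(j)}$ is bounded by a constant. ∎

A statement about short elements means that every constant bound in the hypothesis gives a constant bound in the conclusion, the same for all admissible lengths. We chain such statements only a constant number of times.

The relaxations increase with $j$, and $\ell^{(L)}=\ell$. Short elements have norm $O(1/K)$. Products and inverses of $\ell^{(j)}$-short elements are $\ell^{(j)}$-short by (8), because $hu\,h'u'=hh'\,(h'^{-1}uh')u'$ and $(hu)^{-1}=h^{-1}(hu^{-1}h^{-1})$.

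**Definition 5.2** (table). Let $\ell$ be an admissible length or a maximum of relaxations. A *table* of $\ell$ with gauge $\kappa$ consists of lists $\mathcal T(a,s)\subset G$ of size $\mathrm{poly}(K)$, for *levels* $1\le a<L$ and constants $s$, such that:

(a) every $\tau\in\mathcal T(a,s)$ has $\ell(\tau)\le\kappa(s)$ and $|\tau|\le\kappa(s)K^{-a}$;

(b) if $\ell(h)\le s$ and $|h|\le sK^{-a}$, then some $\tau\in\mathcal T(a,s)$ has $|\tau^{-1}h|\le\kappa(s)K^{-a-1}$. ∎

Only a constant number of lists of a table will be used. Each list is computed when first needed and is then stored.

**Lemma 5.3** (sifting). *Let $\ell$ have a table.*

*(a) Every $\ell$-short $h$ with $|h|=O(K^{-a})$ equals $\tau_a\cdots\tau_{L-1}u$, where $|u|=O(K^{-L})$ and $\tau_b\in\mathcal T(b,s_b)$ for constants $s_b$.*

*(b) Let $\ell$ be admissible. For any $j$ and constant $s$, a deterministic $\mathrm{poly}(K)$-time test accepts all $g$ with $\ell^{(j)}(g)\le s$ and accepts only $\ell^{(j)}$-short elements.*

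*Proof.* (a) By Definition 5.2, some $\tau_a^{-1}h$ is $\ell$-short and has norm $O(K^{-a-1})$. Repeat at the following levels.

(b) Start from $g_1=g$, rejecting if $|g|>3s/K$. For $a=1,\dots,j-1$, look for a table element $\tau$ of level $a$ such that $g_{a+1}=\tau^{-1}g_a$ has norm $O(K^{-a-1})$, with the constants supplied by the argument below. Accept if all steps succeed. An accepted $g$ is a product of $j-1$ table elements and an element of norm $O(K^{-j})$, so it is $\ell^{(j)}$-short.

Conversely, let $g=hu$ with $h$ being $\ell$-short and $|u|=O(K^{-j})$. For any earlier choices of table elements, $g_a=h_au$, where $h_a$ is $\ell$-short of norm $O(K^{-a})$. Definition 5.2(b) applied to $h_a$ provides a suitable $\tau$, because $a+1\le j$. ∎

**Lemma 5.4** (one layer is commutative). *Let $\ell$ be admissible and $j<L$. For $\ell^{(j)}$-short elements, write $x\equiv y$ if $x^{-1}y$ is $\ell^{(j+1)}$-short. Then:*

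*(a) $xy\equiv yx$;*

*(b) the relation $\equiv$ respects products and inverses;*

*(c) there is a set of $O(K^{d^*})$ elements such that every $x$ is congruent to one of them.*

*Proof.* Write $x=hu$ and $y=h'u'$, where $h,h'$ are $\ell$-short and $|u|,|u'|=O(K^{-j})$. All four elements have norm $O(1/K)$. By (8), moving $u^{\pm1}$ or $u'^{\pm1}$ past one of them or its inverse changes a product by $O(K^{-j-1})$. So $[x,y]$ is within $O(K^{-j-1})$ of the $\ell$-short element $[h,h']$, which proves (a).

If $z$ is $\ell^{(j+1)}$-short, so is $y^{-1}zy=z[z,y]$ by (a). This implies (b). Finally, $x=hu\equiv u$, and $u$ is congruent to a point of a $K^{-j-1}$-net of a ball of radius $O(K^{-j})$. This proves (c). ∎

The Baker–Campbell–Hausdorff formula contains fractions of commutators, which need not be short. Lemma 5.5 clears the denominators.

**Lemma 5.5** (integral linearization). *There is a positive integer $m$, depending only on $L$, with the following property. For any constant $s$ and any $X_0,\dots,X_s\in\mathfrak g$ of norm $O(1/K)$,*
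$$\exp\big(X_0+m(X_1+\dots+X_s)\big)=e^{X_0}(e^{X_1})^m\cdots(e^{X_s})^m\,z\,u.$$
*Here $|u|=O(K^{-L})$, and $z$ is a product of $O(1)$ commutators of words of length $O(1)$ in the $e^{\pm X_i}$.*

*Proof.* First let the $X_i$ be free generators of an associative $\mathbb Q$-algebra truncated above degree $L$. The elements $e^{X_i}$ generate a free nilpotent group of class $L$. We use its standard Hall–Mal'cev coordinates [11]. The exponential of any Lie element $Y$ is uniquely an ordered product of rational powers of the basic commutators, and the exponents are rational polynomials in the coordinates of $Y$.

Take $Y=X_0+\xi(X_1+\dots+X_s)$. The exponents of the generators are $1,\xi,\dots,\xi$. Any basic commutator $b$ of weight at least $2$ has an exponent $Q_b(\xi)\in\mathbb Q[\xi]$ with $Q_b(0)=0$.

The commutator $b$ involves at most $L$ generators. Setting the other $X_i$ to zero kills exactly the basic commutators involving them, and the remaining ones form a Hall basis on at most $L$ generators. So $Q_b$ belongs to a finite set of polynomials depending only on $L$. Let $m$ be a common denominator of their coefficients. Then all $Q_b(m)$ are integers, which proves the identity in the truncated algebra with $u=1$.

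Now substitute matrices of norm $O(1/K)$. The two sides have equal Taylor expansions up to degree $L$, so they differ by $O(K^{-L-1})$. ∎

**Theorem 5.6** (intersection with a constant loss). *There is $\gamma=\gamma(d,L)\in(0,1/L]$ with the following property. Let $\ell_1,\dots,\ell_t$ be admissible lengths with tables of a common gauge, where $0\le t\le K^\gamma$. Let $\ell_0=K^a|\cdot|$ for some $1\le a\le L$.*

*For every constant $s$ there are a constant $s'$ and a $\mathrm{poly}(K)$-time algorithm that takes $g_0,\dots,g_t\in G$ and returns either "no" or an element $g$ with*
$$\ell_i(g_i^{-1}g)\le s'\quad\text{for all }0\le i\le t.$$
*If some $g^*$ satisfies these inequalities with $s$ in place of $s'$, the algorithm returns an element. A table of $\max\{K|\cdot|,\ell_1,\dots,\ell_t\}$ can also be computed in time $\mathrm{poly}(K)$. The failure probability is at most $\mathrm{poly}(K)2^{-K}$.*

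*Proof.* By induction on $j$, we prove both claims with every $\ell_i$ replaced by $\ell_i^{(j)}$, simultaneously for all $a$ and $s$. Note that $\ell_0^{(j)}=K^{\min(a,j)}|\cdot|$. The case $j=L$ is the theorem.

For $j=1$, all relaxations lie between $\frac K3|\cdot|$ and $K|\cdot|$. Return $g_0$ if $|g_i^{-1}g_0|\le4s/K$ for all $i$, and return "no" otherwise.

**From the algorithm to a table.** Suppose that the algorithm for $j$ is available. To construct $\mathcal T(b,s)$, take a $K^{-b-1}$-net of the ball of radius $sK^{-b}$. If $b\ge j$, the net itself is a suitable list. If $b<j$, run the algorithm for every net point $g_0$, with $a=b+1$ and $g_1=\dots=g_t=1$. The outputs satisfy Definition 5.2. In both cases the list has size $O(K^{d^*})$.

It remains to construct the algorithm for $j+1$. We describe it assuming that $g^*$ exists. Any missing intermediate output leads to the answer "no". Below, $\equiv_i$ is the relation of Lemma 5.4 for $\ell_i$, and $\equiv$ means $\equiv_i$ for all $i\ge0$.

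**Generators in a lattice.** Run the algorithm for $j$ to obtain $g'$. Then $h=g'^{-1}g^*$ is $\ell_i^{(j)}$-short for all $i\ge0$. By Lemma 5.3(a), it is a product of table elements of levels at least $\min(a,j)$, up to an error $O(K^{-L})$. All elements of the relevant lists are $\ell_i^{(j)}$-short for all $i\ge0$.

Take the logarithms of all these elements in a fixed basis of $\mathfrak g$. Round the coordinates to multiples of $K^{-L}$ and write each coordinate with $L$ signed digits in base $K$. The digit vectors, their negatives and $0$ form a symmetric set $T\subset\mathbb Z^D\cap[-K,K]^D$, where $D=d^*L$.

Let $\lambda:\mathbb Z^D\to\mathfrak g$ be the linear map that evaluates digit vectors, and set $E(x)=\exp\lambda(x)$. For $x\in T$, the element $E(x)$ is $\ell_i^{(j)}$-short for all $i$. Moreover,
$$h\equiv E(x_1)\cdots E(x_L)\quad\text{for some }x_1,\dots,x_L\in T.\tag{9}$$
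Let $r\in T$ and $x,y\in O(1)T$. By Lemmas 5.4 and 5.5, the element $E(r+mx)$ is $\ell_i^{(j)}$-short for all $i$, and
$$E(r+mx)\equiv E(r)E(mx),\qquad E(mx+my)\equiv E(mx)E(my).\tag{10}$$

**Covering by multiples of $m$.** Since $|sT|\le K^{2D}$ for every constant $s$, iterating $\theta\mapsto m\theta+1$ at most $2DL+1$ times from $1$ gives a constant $\theta$ with
$$|(m\theta+1)T|\le K^{1/L}|\theta T|.$$
Write $T_m=\{mx:x\in T\}$. Apply Lemma 4.1 to $T_m$ with $\pi$ being reduction modulo $p$, which is injective on vectors with entries $O(K)$. This gives a test that accepts every vector of $2\theta T_m$ and, among vectors of $2T$, only those in $O(1)T_m$.

Scan $T$, and add $x$ to a set $T_0$ unless $x-r$ is accepted for some $r$ already in $T_0$. The sets $r+\theta T_m$ for $r\in T_0$ are disjoint subsets of $(m\theta+1)T$. Hence $|T_0|\le K^{1/L}$. The algorithm tries the candidates for $\theta$ until this size bound holds. Every $x\in T$ now equals $r+my$ with $r\in T_0$ and $y\in O(1)T$.

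By (9) and (10), there are $r_1,\dots,r_L\in T_0$ and $x^*\in O(1)T$ with
$$h\equiv E(r_1)\cdots E(r_L)E(mx^*).$$

**The abelian problem.** For each of the at most $K$ tuples in $T_0^L$, set $g''=g'E(r_1)\cdots E(r_L)$ and
$$Z_i(\sigma)=\{x\in\sigma T:\ \ell_i^{(j+1)}\big(g_i^{-1}g''E(mx)\big)\le\sigma\},\qquad0\le i\le t.$$
For the correct tuple, $x^*$ lies in all $Z_i(s_0)$ for a constant $s_0$. We check the hypotheses of Proposition 4.2.

(a) If $x,y,z\in Z_i(\sigma)$, then $E(my)\equiv_iE(mz)$. By (10), $E(m(x-y+z))\equiv_iE(mx)$. So $x-y+z\in Z_i(O(1))$.

(b) By Lemma 5.4(c), at least $|\sigma T|/O(K^{d^*})$ vectors $x\in\sigma T$ have mutually congruent elements $E(mx)$ under $\equiv_i$. Fix one such vector $x_0$. By (10), all corresponding vectors $x^*+x-x_0$ lie in $Z_i(O(1))$.

(c) For $i\ge1$ use Lemma 5.3(b). The function $\ell_0^{(j+1)}$ is computed directly.

The resulting gauge is independent of $i$ and $t$. Choose $\gamma\le1/L$ smaller than the exponent of Proposition 4.2 for $D=d^*L$. That proposition finds a vector $x$, and we return $g''E(mx)$. An output for any tuple passes the tests (c), so it satisfies the required inequalities whether or not $g^*$ exists.

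**Time.** Given the stored lists, a call for $j+1$ makes one call for $j$ and $\mathrm{poly}(K)$ further steps. A constant number of lists is needed, each costing $O(K^{d^*})$ calls. So the exponent of $K$ does not depend on $L$. ∎

## 6. Windows and the time complexity of alignment

This section proves Theorem 1.2. Rescale so that $\delta=1$. Round all points to $\mathbb Z^d$ and remove repetitions, in time $O(n\log\Delta)$. Rounding changes $\mathrm{HD}(gA,B)$ by at most $\sqrt d$. So it suffices to find $g$ with $\mathrm{HD}(gA,B)=O(1)$ when $\mathrm{EH}(A,B)\le s_0=\lceil1+\sqrt d\rceil$.

Choose $K=O(\Delta^{1/(L-1)})$ larger than all required constants and such that
$$K^{L-1}\ge16\big(s_0+\max\{\operatorname{diam}A,\operatorname{diam}B\}\big).$$
For $S\in\{A,B\}$, let $f_S(x)$ be the distance from $x$ to $S$.

**Definition 6.1** (windows). A *window* $w$ has a center $o_w$, a radius $R_w\in\{K^2,\dots,K^{L-1}\}$, a cube $Q_w=o_w+[-R_w,R_w]^d$ and a *cap* function $\omega_w$. Its *cone* is the function $K\max\{0,1-\|x-o_w\|_\infty/R_w\}$.

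The *root* window is centered at a point of $A$, has radius $K^{L-1}$, and has its cone as its cap. A *child* $v$ of $w$ has a center in $Q_w$ and radius $R_w/K$. Its cap is the minimum of its cone and $\omega_w$.

Set $\varphi_w=\min\{f_A,\omega_w\}$. Define the *local norm*, the *mismatch* and the *window length* by
$$|h|_w=\frac1{R_w}\max_{x\in Q_w}|hx-x|,\qquad F_w^S(g)=\big\|\varphi_w-\min\{f_S\circ g,\omega_w\}\big\|_\infty,$$
$$\ell_w(h)=K|h|_w+\|\varphi_w\circ h-\varphi_w\|_\infty.\qquad∎$$

The cap vanishes outside $Q_w$, is at most $K$, and is $K/R_w$-Lipschitz. The function $\ell_w$ is a length. After rescaling $Q_w$ to $[-1,1]^d$, Section 5 applies to the norm $|\cdot|_w$.

**Lemma 6.2** (window inequalities). *For any window $w$ and its child $v$:*

*(a) $F_w^S(gh)\le F_w^S(g)+\ell_w(h)$ and $\ell_w(h)\le F_w^S(g)+F_w^S(gh)+2K|h|_w$;*

*(b) $K|h|_w\le\ell_w(h)\le2R_w|h|_w$;*

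*(c) $F_v^S\le F_w^S$ and $\frac13|h|_w\le|h|_v\le2K|h|_w$. Hence $\ell_v$ is admissible for $|\cdot|_w$.*

*Proof.* If $x$ or $hx$ lies in $Q_w$, then $|hx-x|\le R_w|h|_w$. Therefore $\|\omega_w\circ h-\omega_w\|_\infty\le K|h|_w$ and $\|\varphi_w\circ h-\varphi_w\|_\infty\le R_w|h|_w$. The second bound gives (b).

Set $\psi_g=\min\{f_S\circ g,\omega_w\}$. The first bound gives $\|\psi_g\circ h-\psi_{gh}\|_\infty\le K|h|_w$. Triangle inequalities for the four functions $\varphi_w$, $\varphi_w\circ h$, $\psi_g\circ h$, $\psi_{gh}$ prove (a).

Lowering the cap cannot increase a mismatch, so $F_v^S\le F_w^S$. The linear part of $x\mapsto hx-x$ sends $[-1,1]^d$ into the ball of radius $\min\{|h|_w,|h|_v\}$. Expanding this affine map around $o_v\in Q_w$ gives
$$R_v|h|_v\le(R_w+R_v)|h|_w,\qquad R_w|h|_w\le(R_v+2R_w)|h|_v.$$
Together with (b), this proves (c). ∎

Since $F_w^A(1)=0$, part (a) also gives
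$$F_w^A(h)\le\ell_w(h)\le F_w^A(h)+2K|h|_w.\tag{11}$$

**Lemma 6.3** (computing a mismatch). *After preprocessing $w$ in time $n\,\mathrm{poly}(K)$, we can find a point at which the difference defining $F_w^S(g)$ has modulus at least $F_w^S(g)-\sqrt d$, and compute this modulus. The time is $(1+n')\,\mathrm{poly}(K)$, where $n'$ counts the points of $S$ within $4\sqrt d\,R_w$ of $go_w$.*

*Proof.* The difference is $2$-Lipschitz, so it suffices to maximize its modulus over $\mathbb Z^d$. In preprocessing, distribute $A$ and $B$ into cubic buckets of side $R_w$. Compute $\varphi_w$ at all integer points within $K$ of $A$, and sort these points by decreasing $\omega_w-\varphi_w$. At all other points $\varphi_w=\omega_w$.

Given $g$, use the buckets to list all integer points $x\in Q_w$ with $f_S(gx)\le K$, together with these distances. There are $O(n'K^d)$ such points, and we evaluate the difference at each of them. At every other integer point its modulus equals $\omega_w-\varphi_w$. The largest such value occurs at the first unlisted point in the sorted order, or is zero if there is no such point. ∎

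**Definition 6.4** (local search). For a constant $s$ and $2\le a\le L$, a call $\mathrm{Search}(w,S,s,g_0,a)$ is *correct* if the following two conditions hold.

(a) It returns either "no" or $g$ with $F_w^S(g)=O(1)$ and $|g_0^{-1}g|_w=O(K^{-a})$.

(b) It returns an isometry if some $g^*$ has $F_w^S(g^*)\le s$ and $|g_0^{-1}g^*|_w\le K^{-a}$.

The hidden constants must be the same for all windows of one radius. ∎

We construct correct searches by induction on the radius. For now we assume that no randomized call of Section 5 fails.

**Lemma 6.5** (tables and small test sets). *Assume that Search is correct for windows of radius $R_w/K$.*

*(a) For any child $v$ of $w$, a table of $\ell_v$ for the norm $|\cdot|_w$ is obtained by $\mathrm{poly}(K)$ calls of Search on $v$. Its gauge is independent of $v$.*

*(b) For any constant $\sigma$, we can find a* test set *$\mathcal W$ of at most $K^\gamma$ children with the following property: if $K^2|h|_w\le\sigma$ and $\ell_v(h)\le\sigma$ for all $v\in\mathcal W$, then $\ell_w(h)=O(1)$. Apart from the tables of these children, the time is $n\,\mathrm{poly}(K)$.*

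*Proof.* (a) To build $\mathcal T(a,s)$, cover the set
$$\{h:\ |h|_w\le sK^{-a},\ |h|_v\le s/K\}$$
by balls of radius $K^{-a-1}$ in the norm $|\cdot|_v$. By Lemma 6.2(c), we can use $O(K^{2d^*})$ balls whose centers $g_0$ have $|g_0|_w=O(K^{-a})$ and $|g_0|_v=O(1/K)$. Call $\mathrm{Search}(v,A,s,g_0,a+1)$ for all centers. By (11) and Lemma 6.2(c), the outputs satisfy Definition 5.2.

(b) Start with $\mathcal W=\emptyset$. In each round, compute a table of
$$\ell=\max\{K|\cdot|_w,\ \ell_v:v\in\mathcal W\}$$
by Theorem 5.6. By Lemma 5.3(a), every $h$ in the statement is a product of fewer than $L$ table elements and an element of norm $O(K^{-L})$. Call the elements of the relevant lists *generators*. They satisfy $\ell\le\sigma'$ for a constant $\sigma'$ that is the same in all rounds with $|\mathcal W|\le K^\gamma$.

Set $J=\lceil2d^*L/\gamma\rceil$. Estimate $F_w^A$ at every generator by Lemma 6.3. If all estimates are at most $2J\sigma'+1$, stop. Then the generators are $\ell_w$-short by (11). So is $h$, by Lemma 6.2(b).

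Otherwise, in round $i$ we have a generator $h_i$ and a point of $Q_w$ where its mismatch exceeds $2J\sigma'+1$. Add to $\mathcal W$ the child $v_i$ centered at this point. The caps of $v_i$ and $w$ agree there, so
$$\ell_{v_i}(h_i)>2J\sigma'+1,\qquad\ell_{v_i}(h_j)\le\sigma'\quad\text{for all }j>i.$$

Suppose that $r$ children have been added. Consider all products $h_{i_1}\cdots h_{i_J}$ with $i_1<\dots<i_J\le r$. Let $x,y$ be products for two different index sets, and let $i$ be the least index belonging to exactly one of them. After canceling the common prefix, $x^{-1}y$ consists of one factor $h_i^{\pm1}$ and fewer than $2J$ factors $h_j^{\pm1}$ with $j>i$. Hence $\ell_{v_i}(x^{-1}y)>1$, and admissibility gives $|x^{-1}y|_w>K^{-L}$.

All these products lie in the unit ball. Therefore $\binom rJ=O(K^{d^*L})$, which gives $r=O(K^{\gamma/2})$. So the process stops before $\mathcal W$ reaches size $K^\gamma$. ∎

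For every window $w$, fix a $K^{-2}$-net $\mathcal N_w$ of $G$ in the distance $|g^{-1}h|_w$. It consists of the isometries whose linear part lies in a fixed net of the orthogonal group and which send $o_w$ to a point of a cubic grid with spacing of order $R_w/K^2$. Only $\mathrm{poly}(K)$ net elements send $o_w$ into a given ball of radius $O(R_w)$, and they can be listed in this time.

**Algorithm 6.6** ($\mathrm{Search}(w,S,s,g_0,a)$).

1. Suppose that $R_w=K^2$ or that no point of $S$ lies within $2\sqrt d\,R_w$ of $g_0o_w$. Return $g_0$ if its estimated mismatch is at most $s+2$, and return "no" otherwise.
2. Take the stored test set $\mathcal W$ of $w$ for the constant $\sigma$ specified in Lemma 6.7. Construct it if necessary.
3. For every $v\in\mathcal W$, call $\mathrm{Search}(v,S,s,g_1,2)$ for all $g_1\in\mathcal N_v$ with $|g_0^{-1}g_1|_v\le3/K$. Let $g_v$ be any returned isometry. If there is none, return "no".
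4. Apply Theorem 5.6 for the norm $|\cdot|_w$ to the lengths $K^a|\cdot|_w$ and $\ell_v$, $v\in\mathcal W$, with the targets $g_0$ and $g_v$.
5. If an isometry $g$ is found and its estimated mismatch is at most the constant specified in Lemma 6.7, return $g$. Otherwise return "no".

The answers to all calls made in line 3 are stored and reused.

**Lemma 6.7** (correctness). *Algorithm 6.6 satisfies Definition 6.4.*

*Proof.* Condition (a) follows from the checks in lines 1 and 5 and from Theorem 5.6. Let $g^*$ be as in condition (b).

If $R_w=K^2$, Lemma 6.2 gives $F_w^S(g_0)\le s+2$. In the other case of line 1, we have $f_S\ge K$ on both $g_0Q_w$ and $g^*Q_w$, so $F_w^S(g_0)=F_w^S(g^*)$. In both cases $g_0$ is returned.

Otherwise, every child $v$ has $F_v^S(g^*)\le s$ and $|g_0^{-1}g^*|_v\le2/K$. Hence line 3 tries a net element within $K^{-2}$ of $g^*$, and by induction it obtains some $g_v$. For any returned $g_v$, we have $F_v^S(g_v)=O(1)$ and $|g_v^{-1}g^*|_v=O(1/K)$. Lemma 6.2(a) gives $\ell_v(g_v^{-1}g^*)\le s_2$ for a constant $s_2\ge1$.

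Line 4 uses Theorem 5.6 with tolerance $s_2$, so it finds $g$ with a constant tolerance $s_3$. Neither $s_2$ nor $s_3$ depends on $\mathcal W$. We can therefore use $\sigma=s_2+s_3$ in line 2.

The element $h=(g^*)^{-1}g$ has $K^2|h|_w\le\sigma$ and $\ell_v(h)\le\sigma$ for all $v\in\mathcal W$. Lemmas 6.5(b) and 6.2(a) give $F_w^S(g)\le s+\ell_w(h)=O(1)$. This bound is the constant used in line 5, so $g$ is returned. ∎

**Lemma 6.8** (time). *Any $\mathrm{poly}(K)$ calls of Search on the root with a constant tolerance take total time $n\,\mathrm{poly}(K)$.*

*Proof.* A constant number of tolerances occurs at each radius. So each window has $O(K^\gamma)$ children in all its test sets. The depth is less than $L$ and $\gamma\le1/L$, hence $O(K)$ windows are created. By Lemmas 6.3 and 6.5, their preprocessing and test sets cost $n\,\mathrm{poly}(K)$ in total, apart from calls of Search.

Excluding recursive calls and stored constructions, a call at $(w,g_0)$ costs $(1+n(w,g_0))\,\mathrm{poly}(K)$, where $n(w,g_0)$ counts the points of $S$ within $5\sqrt d\,R_w$ of $g_0o_w$. There are $\mathrm{poly}(K)$ calls on the root or from Lemma 6.5(a). Their own work is $n\,\mathrm{poly}(K)$ in total.

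All other calls come from line 3 and are executed at most once for each window, cloud, tolerance and net element. For a fixed window, every point of $S$ is counted by $\mathrm{poly}(K)$ net elements, so
$$\sum_{g_0\in\mathcal N_w}n(w,g_0)\le n\,\mathrm{poly}(K).$$
This bounds the number and the total work of the calls with $n(w,g_0)>0$. A call with $n(w,g_0)=0$ stops in line 1. We charge it to its caller, which makes only $\mathrm{poly}(K)$ calls. ∎

**Proof of Theorem 1.2.** Let $w$ be the root, set $R=R_w$, and fix $b_0\in B$. Call $\mathrm{Search}(w,B,s_0,g_0,2)$ for all $g_0\in\mathcal N_w$ with $|g_0o_w-b_0|\le R/8$. Return any isometry found.

Let $g$ be returned. Then $|go_w-b_0|\le R/4$. So both $A$ and $g^{-1}B$ lie within $R/2$ of $o_w$, where $\omega_w\ge K/2>F_w^B(g)$. Evaluating the mismatch at points of $A$ and of $g^{-1}B$ gives
$$\mathrm{HD}(gA,B)\le F_w^B(g)=O(1).$$
This holds regardless of random failures, because the returned mismatch is checked directly.

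Conversely, let $\mathrm{HD}(g^*A,B)\le s_0$. Then $|f_A-f_B\circ g^*|\le s_0$ everywhere, so $F_w^B(g^*)\le s_0$. Also $|g^*o_w-b_0|\le R/16$. Hence one of the calls starts within $K^{-2}$ of $g^*$, and it returns an isometry by Lemma 6.7.

After rounding, the clouds have $O(K^{dL})$ points. So the probability that any randomized call fails is at most $K^{dL}\,\mathrm{poly}(K)\,2^{-K}<0.01$.

By Lemma 6.8, the time is $O(nK^c)$ for an exponent $c$ depending only on $d$. We answer "no" if a failure makes the run exceed this bound. Since $K=O(\Delta^{1/(L-1)})$, it remains to choose $L\ge3$ with $L-1\ge c/\varepsilon$. ∎

**Proof of Corollary 1.3.** Set $\eta=1/(4\sqrt d\,U)$. Suppose that $\mathrm{HD}(gA,B)<\eta$. Then taking nearest points is a bijection $gA\to B$ that changes every squared distance by less than $2\eta\cdot2\sqrt d\,U=1$. Squared distances are integers, so the bijection preserves them and $\mathrm{EH}(A,B)=0$. Thus $\mathrm{EH}(A,B)$ is either $0$ or at least $\eta$.

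Apply Theorem 1.2 with $\varepsilon/2$ and its constant $C\ge1$ to $\delta=2^i\eta/(2C)$ for $i=0,1,\dots$, until an isometry is returned or $\delta\ge\sqrt d\,U$. Output $0$ if an isometry is returned for $i=0$, and output $C\delta$ for the last $\delta$ otherwise. The output is never below $\mathrm{EH}(A,B)$. With probability at least $0.99$, we stop no later than the first $\delta\ge\mathrm{EH}(A,B)$, so the output is at most $2C\,\mathrm{EH}(A,B)$. There are $O(\log U)$ runs, each with $\Delta=O(U^2)$ and with $\Delta-2$ halving from one run to the next. The total time is $O(nU^\varepsilon)$. ∎

## 7. Discussions: current contributions and future steps

Theorem 1.2 solves Problem 1.1 in every fixed dimension whenever the ratio of the diameter to the noise is polynomial in $n$. Using only orientation-preserving net elements at the root gives the same result for rigid motions.

The theorem also gives a worst-case guarantee for the recognition task of [7, 8]. Suppose that the templates have pairwise distances $\mathrm{EH}>(C+1)\delta$. A cloud within distance $\delta$ of one template is then matched to it with probability at least $0.99$, in almost linear time per template, and is never matched to another template.

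The result has three limitations, which suggest further problems.

First, the constant $C(d,\varepsilon)$ comes from iterated pigeonhole arguments and is far too large for practice, while the factors in [10] are small. It remains open whether the factor can be independent of $\varepsilon$, and whether randomness is needed.

Second, the time depends on $\Delta$. The proof needs a constant number of scales, so it does not give time $O(n^{1+\varepsilon})$ when the noise is exponentially small in $n$.

Third, the algorithm compares two clouds and does not produce an invariant of a single cloud. A natural next step is a nearest neighbor search among many shapes that keeps the constant factor and takes sublinear time in the number of templates.
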